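\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Distributed Classification in Tree Networks over Binary Symmetric Links: A $\sqrt{N\ln N}$ Penalty for One Code Matrix per Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$-ary classification in a perfect tree of degree $N$ and height $K\ge2$. Each node sends one bit to its predecessor over a fixed binary symmetric channel with capacity $C$ and dispersion $V$. Kailkhura, Vempaty and Varshney proposed to operate such a tree with one code matrix per level. We determine how many classes this architecture can support as $N\to\infty$, allowing all rules that depend only on the level of a node and its position among its siblings. If the fusion center (FC) and its immediate successors must each classify with maximal error probability at most a fixed $\epsilon\in(0,1)$, the largest $M$ satisfies $\ln M=NC-\sqrt{VN\ln N}+o(\sqrt N)$, uniformly in $K$. The converse holds for all sensors. It is attained by minimum Hamming distance fusion when the sensors are accurate enough, and by a modified scheme for any pairwise distinct observation laws when the tree is tall enough. If only the FC must classify, the back-off from $NC$ is still of order $\sqrt{N\ln N}$. For fixed height and error-free sensors its constant is then strictly smaller, and our bounds on this constant agree within a factor $4+o(1)$ as the crossover probability tends to zero. Without the symmetry constraint, error-free sensors attain the single-hop back-off, which is $O(\sqrt N)$.
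\end{abstract}

\section{Introduction}
A sensor that can transmit only one bit cannot name one of many classes. Error-correcting codes offer a way around this. Every class is assigned a row of a binary code matrix, every sensor reports the entry in its own column, and the fusion center (FC) picks the nearest row. This method was introduced for parallel networks in \cite{wang} and analyzed in \cite{yao}. Limits of single-layer classification from binary decisions have recently been studied in \cite{papa}.

When sensors reach the FC through relays, most of the known theory concerns two hypotheses. Error exponents for trees of bounded height were found in \cite{tay}, and decay rates for trees of bounded degree in \cite{km,zhang}. The protection of one bit in a tree of noisy elements goes back to von Neumann \cite{vn}; see also \cite{es}. Parallel relays with binary symmetric links were studied in \cite{ong}, in a model where every relay transmits a long block.

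Kailkhura, Vempaty and Varshney \cite{kvv} carried the code matrix method over to trees of degree $N$. In their scheme every relay decodes the class and forwards one code bit, and all nodes of a level share one code matrix. They showed that the error probability vanishes under a minimum distance condition, and observed that in this sense nothing is lost by sharing the matrix. Their analysis assumes error-free links, and their condition forces the number of classes to satisfy $M\le N/2+2$. Binary symmetric links were examined by simulation only. To our knowledge, the only converse available for such links is the single-hop bound at the FC \cite{strassen,ppv}. For error probability $\epsilon$ it reads
\begin{equation}\label{eq:hop}
\ln M\le NC-\sqrt{VN}\,Q^{-1}(\epsilon)+O(\ln N),
\end{equation}
where $C$ and $V$ are the capacity and dispersion of a link and $Q$ is the Gaussian tail function.

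We show that no scheme with one set of rules per level attains \eqref{eq:hop} in a tree of height at least two, and we find what replaces it. Throughout, the channel and $\epsilon$ are fixed, $N\to\infty$, and error probabilities are maximized over the classes.
\begin{itemize}
\item The analysis in \cite{kvv} needs nodes at every level to classify with error probability below $1/2$. We ask only that the FC and its immediate successors have error probability at most $\epsilon<1$. The optimum is then
\[
\ln M=NC-\sqrt{VN\ln N}+o(\sqrt N)
\]
at every height $K\ge2$ (Theorem~\ref{thm:main}). The scheme of \cite{kvv} attains it with a suitable matrix if the local error probability of the sensors is at most $(N\ln N)^{-1/2}$. In tall enough trees, any pairwise distinct observation laws suffice for a modified scheme.
\item With error-free sensors and node-dependent rules, \eqref{eq:hop} is attained even if the FC and all relays must classify (Proposition~\ref{prop:free}). The factor $\sqrt{\ln N}$ is therefore caused by the symmetry.
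\item If only the FC must classify, the optimal back-off $NC-\ln M$ is still $\Theta(\sqrt{N\ln N})$. For fixed height and error-free sensors, its constant can be lowered by leaving part of the class undecoded at the relays. As the crossover probability $\beta$ tends to zero, the best possible gain is a factor of order $\ln(1/\beta)$ (Theorem~\ref{thm:fc}).
\end{itemize}

The size of the back-off has a simple explanation. A relay that errs with probability $\delta$ adds noise to the next hop, which costs on the order of $N\delta$ nats. Keeping its error that small costs $\sqrt{VN}Q^{-1}(\delta)$ nats on the previous hop. The best choice is $\delta\approx N^{-1/2}$. This reasoning does not give a converse, because a relay has to get only one bit right, and a scheme might arrange that its decoding errors affect few of the forwarded bits. Proposition~\ref{prop:key} rules out any gain from such arrangements. Its proof examines one code under two different noise weights, an idea used by Kochman, Ordentlich and Polyanskiy \cite{kop} to obtain an $\Omega(N^{-1/2})$ bound on the excess of expected distortion in joint source-channel coding. A balance like the one above also governs the separation schemes discussed in \cite{kop}. Their argument uses a broadcast outer bound, whereas ours is a direct count.

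Section~\ref{sec:prel} gives the model and a coding lemma. Section~\ref{sec:two} treats classification at the top two levels, Section~\ref{sec:fc} treats classification at the FC alone, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prel}

\subsection{Network Architecture}
Let $T(K,N)$ be the perfect tree of degree $N$ with the FC at level $0$ and the leaves at level $K\ge2$. The \emph{position} $j\in\{1,\dots,N\}$ of a node is its index among the successors of its predecessor. Under each hypothesis $H_1,\dots,H_M$ the leaves make i.i.d.\ observations. A leaf maps its observation to one bit, and an intermediate node maps its $N$ received bits to one bit. These rules may use private randomness. Each link independently flips its bit with probability $\beta\in(0,1/2)$. Siblings have disjoint subtrees, so the bits that a node receives are independent under every hypothesis.

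A scheme is \emph{level-symmetric} if the rule of a node depends only on its level and its position. The classification scheme of \cite{kvv} is an example. There, a node at level $k$ and position $j$ finds the row $m$ of the level-$(k+1)$ matrix that is nearest to its received vector in Hamming distance $d_H$. It then sends entry $(m,j)$ of the level-$k$ matrix.

For $0\le k<K$, we write $q^k\le\epsilon$ if every node at level $k$ has a decision rule, possibly randomized, that recovers the hypothesis from its received vector with error probability at most $\epsilon$ under every $H_m$. We consider the largest $M$ for which there are observation laws and a scheme of each of the following kinds:
\begin{itemize}
\item $M_{01}$: level-symmetric, with $q^0\le\epsilon$ and $q^1\le\epsilon$;
\item $M_0$: level-symmetric, with $q^0\le\epsilon$;
\item $M_{\rm free}$: unrestricted, with $q^0\le\epsilon$.
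\end{itemize}
An \emph{error-free} leaf, which knows the hypothesis, can simulate any observation. Error-free leaves are therefore optimal in all three definitions.

\subsection{Notation}
Logarithms are natural, $h$ is the binary entropy, $D$ is relative entropy, and $a*b=a(1-b)+b(1-a)$. Put
\[
\lambda=\ln\frac{1-\beta}{\beta},\qquad C=\ln2-h(\beta),\qquad V=\beta(1-\beta)\lambda^2,\qquad J=(1-2\beta)\lambda,
\]
\[
\ell=\ln N,\qquad \Gamma_N=\sqrt{VN\ell},\qquad \delta_N=(N\ell)^{-1/2},\qquad \omega_N=\sqrt{N/\ell}\,\ln\ell=o(\sqrt N).
\]
A cascade of $k$ links has crossover probability $\beta_k=\frac12(1-(1-2\beta)^k)$. For $f\in[0,1]^N$, let $W_f$ be the product law on $\{0,1\}^N$ whose $j$th bit equals $1$ with probability $\beta*f_j$. We identify subsets of $\{1,\dots,N\}$ with binary vectors.

All statements are for sufficiently large $N$. Unless stated otherwise, this threshold and all implied constants depend only on $\beta$ and $\epsilon$.

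We use two standard estimates \cite{feller} for
\[
\tau(n,p,z)=\Pr\big(\Bin(n,p)>np+z\sqrt{np(1-p)}\big).
\]
Uniformly for $N/2\le n\le N$ and $p$ in a compact subset of $(0,1)$,
\begin{equation}\label{eq:bin}
\tau=Q(z)+O(N^{-1/2})\ \text{ for all }z,\qquad \tau=(1+o(1))Q(z)\ \text{ for }0\le z\le2\sqrt\ell .
\end{equation}

\subsection{Codes for Minimum Hamming Distance Fusion}
Errors at the relays make the effective noise depend on both the position and the hypothesis. The following version of the classical random coding bound \cite{gallager} tolerates this.

\begin{lemma}\label{lem:code}
Let $N/2\le n\le N$, $0\le\delta\le N^{-1/2}$ and $|z|\le\sqrt\ell$. There is a binary code of length $n$ and log-size at least
\[
nC-z\sqrt{Vn}-O(N\delta+\ell)
\]
with the following property. If the bits of any codeword are flipped independently, with possibly different probabilities that are at most $\beta+\delta$, then it remains the unique nearest codeword except with probability at most $\tau(n,\beta+\delta,z)+1/n$.
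\end{lemma}
\begin{IEEEproof}
Let $p=\beta+\delta$ and $r=np+z\sqrt{np(1-p)}$, so that $0<r<n/2$. Let $b$ be the largest integer with $2^b\le2^ne^{-nh(r/n)}/n$. Concavity gives $nh(r/n)\le nh(\beta)+\lambda(r-n\beta)$, so $b\ln 2$ is as large as claimed.

Choose a $b\times n$ generator matrix uniformly at random. A ball of radius $r$ has at most $e^{nh(r/n)}$ points. Hence, for a fixed error pattern of weight at most $r$, the probability that the codeword of some nonzero message is within distance $r$ of it is at most $1/n$. Some matrix therefore has the stated failure probability when all flip probabilities equal $p$.

Whichever codeword is sent, failure means that the error pattern covers at least half of the support of the codeword of some nonzero message. This event is increasing in the error pattern, so lowering the flip probabilities cannot make it more likely.
\end{IEEEproof}

We call the code obtained with $\delta=\delta_N$ and $z=\sqrt\ell$ the \emph{standard code} of length $n$. Its log-size is at least $nC-\Gamma_N-O(\sqrt{N/\ell})$. Since $Q(\sqrt\ell)\le\delta_N/\sqrt{2\pi}$, its failure probability is at most $\delta_N/2$.

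We also fix an odd integer $t=O(\ell)$ with $e^{-t(1-2\beta)^2/8}\le N^{-2}$. Suppose that $t$ siblings each send an intended common bit incorrectly with probability at most $1/4$. By Hoeffding's inequality,
\begin{equation}\label{eq:maj}
\Pr(\text{the majority of the $t$ received bits is wrong})\le N^{-2}.
\end{equation}

\section{Classification at the Top Two Levels}\label{sec:two}

\subsection{Proposed Scheme}
With accurate leaves, we use the scheme of \cite{kvv} with the standard code at every level. With arbitrary leaves, we add lower levels whose task is to produce the first reliable codeword.

\begin{proposition}\label{prop:ach}
There is a constant $\kappa_0$ such that the following hold whenever $\ln M\le NC-\Gamma_N-\kappa_0\sqrt{N/\ell}$.
\begin{enumerate}
\item[(a)] Suppose that a leaf can decide the hypothesis with maximal error probability at most $\delta_N$. Then minimum Hamming distance fusion with a single code matrix gives $q^k\le\delta_N$ for all $0\le k<K$.
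\item[(b)] Suppose only that the $M$ observation laws are pairwise distinct. Then there is a finite $K_0$, depending on $N$, $\beta$ and these laws, such that for every $K\ge K_0$ some level-symmetric scheme gives $q^k\le\delta_N$ for all $0\le k\le K-K_0$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Take $M$ words of the standard code of length $N$ as rows. Each node sends the code bit of its own decision. If all successors of a node err with probability at most $\delta_N$, the node receives the correct row with independent flips of probability at most $\beta+\delta_N$. It therefore errs with probability at most $\delta_N/2$, and the claim follows by induction from the leaves.

(b) For each pair of laws, choose an event to which they give different probabilities. A generic convex combination $\psi$ of the indicators of these events has distinct means under the $M$ laws. Relabel the hypotheses so that these means increase with $m$.

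Divide the positions into one \emph{register} position, $t$ \emph{work} positions and $n=N-t-1$ \emph{main} positions. A register leaf with observation $y$ sends $1$ with probability $\psi(y)$. Every other register node forwards the bit received from its register successor. At every level, the probability $p_m$ that the received register bit equals $1$ under $H_m$ is thus strictly increasing in $m$.

The main positions hold a counter in $\{1,\dots,M\}$, encoded with the standard code of length $n$. Main leaves send the codeword of the value $1$. Except in step 3 below, main nodes decode and re-encode the counter as in (a). Work nodes send $0$ unless instructed otherwise. Moving up from the leaves, we perform the following stage for $i=1,\dots,M-1$.
\begin{enumerate}
\item For one level, a work node that receives the register bit $v$ sends $1$ with probability $(1+v-\theta)/2$, where $\theta=(p_i+p_{i+1})/2$. Under $H_m$, its bit differs from the indicator $\mathbf 1\{m>i\}$ with some probability $e<1/2$.
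\item For a number of levels, work nodes send the majority of their received work bits, as in \cite{vn}. This replaces $e$ by $\Psi(e)=\Pr(\Bin(t,\beta*e)>t/2)$. The function $\Psi$ is increasing and convex on $[0,1/2]$, with $\Psi(1/2)=1/2$ and $\Psi(1/4)\le1/8$. Hence $1/2-e$ grows by a factor of at least $3/2$ per level until $e\le1/4$, and then $e$ stays at most $1/4$. Continue until $e\le1/4$ under every hypothesis.
\item For one level, a main node decodes the counter and adds to it the majority of its received work bits, truncating at $M$. It sends its code bit of the result.
\end{enumerate}
Under $H_m$, the intended counter value after stage $i$ is $\min(m,i+1)$. By induction and \eqref{eq:maj}, every main node sends the bit of the intended value except with probability at most $\delta_N/2+N^{-2}\le\delta_N$. After the last stage the intended value is $m$, and all higher levels proceed as in (a).
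\end{IEEEproof}

\subsection{Asymptotic Optimality}
We now prove a matching converse. The first step is Wolfowitz's strong converse argument \cite{wolf}, applied with a general reference law.

\begin{lemma}\label{lem:count}
Suppose that the laws $W_{a_1},\dots,W_{a_M}$, with $a_m\in[0,1]^N$, can be distinguished with maximal error probability at most $\epsilon$. There is a constant $\kappa_1=\kappa_1(\beta,\epsilon)$ such that, for all $f\in[0,1]^N$ and all real $s$,
\[
\big|\{m:D(W_{a_m}\|W_f)\le s\}\big|\le e^{s+\kappa_1\sqrt N}.
\]
\end{lemma}
\begin{IEEEproof}
Take $m$ in this set. Under $W_{a_m}$, the log-likelihood ratio $\ln(W_{a_m}/W_f)$ is a sum of $N$ independent terms in $[-\lambda,\lambda]$ and has mean at most $s$. By Chebyshev's inequality, it exceeds $s'=s+\lambda\sqrt{2N/(1-\epsilon)}$ with probability at most $(1-\epsilon)/2$. So the decision $m$ has probability at least $e^{-s'}(1-\epsilon)/2$ under $W_f$. These probabilities sum to at most $1$.
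\end{IEEEproof}

The next proposition is the main step. It concerns a code with two decoders. The first produces a list of size $\Lambda$ and may fail most of the time. The second only locates the message in a neighborhood of subexponential size, but fails with probability about $N^{-1/2}$. Together they force the same back-off as a list decoder with the smaller failure probability.

\begin{proposition}\label{prop:key}
Let $x_1,\dots,x_M\in\{0,1\}^N$, not necessarily distinct. Suppose that functions $g_m:\{0,1\}^N\to[0,1]$ and sets $A_m\subseteq\{0,1\}^N$ satisfy:
\begin{enumerate}
\item[(A)] $\sum_mg_m(y)\le\Lambda$ for all $y$, and each $g_m$ has mean at least $1/\ell$ under $W_{x_m}$;
\item[(B)] for each $m$, $W_{x_m}(A_m^c)\le\ell^7/\sqrt N$, and $A_m\cap A_{m'}\ne\emptyset$ for at most $e^{N/\ell^4}$ indices $m'$.
\end{enumerate}
Then $\ln M\le NC-\Gamma_N+\ln\Lambda+O(\omega_N)$.
\end{proposition}
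\begin{IEEEproof}
\emph{Step 1: an approximate codeword.} Let $m$ be uniform, and let $Y=x_m\oplus E$, where $E$ contains each coordinate independently with probability $\beta$. Let $\hat x(y)$ be a word nearest to $y$ in $\{x_{m'}:y\in A_{m'}\}$, and let it be arbitrary if this set is empty. Define the event
\[
B=\{d_H(\hat x(Y),x_m)>N/\ell^3\}.
\]
If $B$ occurs and $Y\in A_m$, there is an $m'$ with $A_{m'}\cap A_m\neq\emptyset$, $d_H(x_{m'},x_m)>N/\ell^3$ and $d_H(Y,x_{m'})\le d_H(Y,x_m)$. The union and Bhattacharyya bounds give
\begin{equation}\label{eq:B}
\Pr(B)\le\frac{\ell^7}{\sqrt N}+e^{N/\ell^4}\big(4\beta(1-\beta)\big)^{N/(2\ell^3)}\le\frac{2\ell^7}{\sqrt N}.
\end{equation}

\emph{Step 2: two noise weights.} Put $\sigma=\sqrt{N\beta(1-\beta)}$ and $z=\sqrt{\ell-20\ln\ell}$. By \eqref{eq:bin}, the event $z\sigma<|E|-N\beta\le2\sigma\sqrt\ell$ has probability $(1+o(1))Q(z)\ge\ell^9/\sqrt N$. By \eqref{eq:B}, there is an integer $r$ with
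\begin{equation}\label{eq:r}
z\sigma<r-N\beta\le2\sigma\sqrt\ell,\qquad \Pr\big(B\,\big|\,|E|=r\big)\le2/\ell^2.
\end{equation}
Also, $|E|$ differs from $N\beta$ by more than $\sigma\sqrt\ell/2$ with probability at most $1/(2\ell)$. By (A), there is an integer $r_0$ with
\begin{equation}\label{eq:r0}
|r_0-N\beta|\le\sigma\sqrt\ell/2,\qquad \E\big[g_m(Y)\,\big|\,|E|=r_0\big]\ge1/(2\ell).
\end{equation}
Let $\Delta=r-r_0$, so that $0<\Delta\le3\sigma\sqrt\ell$.

\emph{Step 3: removing the excess noise.} From now on, let $E$ be a uniform $r$-set independent of $m$, let $Y=x_m\oplus E$, and let $R$ be a uniform $\Delta$-subset of $E$. Then $E\setminus R$ is a uniform $r_0$-set, so \eqref{eq:r0} gives $\E\,g_m(Y\oplus R)\ge1/(2\ell)$.

Put $\hat E(y)=y\oplus\hat x(y)$. Call a $\Delta$-set $R$ \emph{admissible for $y$} if
\[
|\hat E(y)|\le r+N/\ell^3\qquad\text{and}\qquad|R\setminus\hat E(y)|\le\Delta/\ell.
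\]
This notion does not involve $m$. Fix $(m,E)$ outside $B$. Then $\hat E(Y)$ and $E$ differ in at most $N/\ell^3$ coordinates, so the first condition holds. Since $r\ge N\beta$, the mean of $|R\setminus\hat E(Y)|$ is at most $\Delta/(\beta\ell^3)$. By Markov's inequality, the second condition fails with probability at most $1/(\beta\ell^2)$. With \eqref{eq:r}, this gives
\begin{equation}\label{eq:adm}
\E\big[g_m(Y\oplus R)\,\mathbf 1\{R\text{ is admissible for }Y\}\big]\ge\frac1{2\ell}-\frac{2+1/\beta}{\ell^2}\ge\frac1{4\ell}.
\end{equation}

\emph{Step 4: counting.} Let $\mathcal A$ be the largest number of admissible sets for any $y$. The triple $(m,Y,R)$ is uniform on a set of size $M\binom Nr\binom r\Delta$. Hence \eqref{eq:adm} and (A) yield
\begin{equation}\label{eq:double}
\frac{M}{4\ell}\binom Nr\binom r\Delta\le\sum_y\ \sum_{R\text{ admissible for }y}\ \sum_m g_m(y\oplus R)\le2^N\mathcal A\Lambda .
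\end{equation}
To bound $\mathcal A$, fix a $y$ that has an admissible set. Give weight $1$ to the coordinates in $\hat E(y)$ and weight $1/\ell$ to the others. The weights sum to at most $r+2N/\ell$, so their products, summed over all $\Delta$-sets, total at most $(r+2N/\ell)^\Delta/\Delta!$. Each admissible set has product at least $\ell^{-\Delta/\ell}$. Since $\binom r\Delta\ge r_0^\Delta/\Delta!$, we obtain
\[
\ln\frac{\mathcal A}{\binom r\Delta}\le\frac{\Delta\ln\ell}{\ell}+\Delta\ln\frac{r+2N/\ell}{r_0}
\le\Delta\Big(\frac{\ln\ell}{\ell}+\frac{\Delta+2N/\ell}{r_0}\Big)=O(\omega_N).
\]
Finally, a Taylor expansion of $h$ at $\beta$ and \eqref{eq:r} give
\[
\ln\binom Nr\ge Nh(r/N)-\ln(N+1)\ge Nh(\beta)+z\lambda\sigma-O(\ell)\ge Nh(\beta)+\Gamma_N-O(\omega_N),
\]
because $\lambda\sigma=\sqrt{VN}$ and $\sqrt\ell-z\le20\ln\ell/\sqrt\ell$. Substituting both estimates in \eqref{eq:double} completes the proof.
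\end{IEEEproof}

We next show that success at the FC of a level-symmetric tree forces condition (B) one level below. Fix a level-symmetric scheme with $q^0\le\epsilon$, and let
\[
G=NC-\ln M
\]
be its back-off. Let $X$ be the vector sent by the successors of a level-1 node, and let $Y$ be the vector that this node receives. Under $H_m$, the law of $(X,Y)$ is the same for all level-1 nodes. This is the only consequence of symmetry that the converse uses.

Let $F_j(y)$ be the probability that the level-1 node in position $j$ sends $1$ when it receives $y$. Put $F=(F_1,\dots,F_N)$ and $a_m=\E_mF(Y)$, where $\E_m$ denotes expectation under $H_m$. The vector received by the FC has law $W_{a_m}$, so Lemma~\ref{lem:count} applies to $a_1,\dots,a_M$.

Define $\phi(a)=h(\beta*a)-h(\beta)$. The series $\ln2-h(\frac{1+u}2)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)}$, taken at $u=(1-2\beta)(2a-1)$, shows that $C-\phi(a)\le(2a-1)^2C$. That is,
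\begin{equation}\label{eq:phi}
\phi(a)\ge4Ca(1-a),\qquad0\le a\le1.
\end{equation}
Put
\begin{equation}\label{eq:L}
L=G+\kappa_1\sqrt N+\ln2,\qquad \mathcal M=\Big\{m:\sum_j\phi(a_{mj})<L\Big\}.
\end{equation}
The uniform law is $W_f$ with $f\equiv1/2$, and the divergence of $W_{a_m}$ from it is $NC-\sum_j\phi(a_{mj})$. By Lemma~\ref{lem:count}, at most $e^{NC-L+\kappa_1\sqrt N}=M/2$ hypotheses lie outside $\mathcal M$. In particular, $|\mathcal M|\ge M/2$ and $L>0$.

\begin{proposition}\label{prop:red}
In this setting, suppose that $G\le\Gamma_N$. Let $g_m:\{0,1\}^N\to[0,1]$, $m\in\mathcal M$, satisfy $\sum_mg_m\le\Lambda$ and $\E_mg_m(Y)\ge2/\ell$. Then
\[
G\ge\Gamma_N-\ln\Lambda-O(\omega_N).
\]
\end{proposition}
\begin{IEEEproof}
A random variable in $[0,1]$ with mean $a$ has mean absolute deviation at most $2a(1-a)$. For $m\in\mathcal M$, \eqref{eq:phi} therefore gives
\[
\E_m\|F(Y)-a_m\|_1\le\sum_j2a_{mj}(1-a_{mj})\le\frac L{2C}=O(\sqrt{N\ell}).
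\]
Let $A_m=\{y:\|F(y)-a_m\|_1\le N/\ell^5\}$. By Markov's inequality,
\begin{equation}\label{eq:Am}
\Pr(Y\notin A_m\mid H_m)=O(\ell^{11/2}/\sqrt N).
\end{equation}
If $A_m$ meets $A_{m'}$, then $\|a_m-a_{m'}\|_1\le2N/\ell^5$. The divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$, so
\[
D(W_{a_{m'}}\|W_{a_m})\le\frac{\|a_m-a_{m'}\|_1}{\beta(1-\beta)}=O(N/\ell^5).
\]
By Lemma~\ref{lem:count} with $f=a_m$, there are at most $e^{N/\ell^4}$ such $m'$.

It remains to replace $X$ by a fixed word. Given $X=x$, the vector $Y$ has law $W_x$. By \eqref{eq:Am} and Markov's inequality, the words $x$ with $W_x(A_m^c)>\ell^7/\sqrt N$ have total probability $O(\ell^{-3/2})\le1/\ell$ under $H_m$. The remaining words contribute at least $1/\ell$ to $\E_mg_m(Y)$. For one of them, which we call $x_m$, the mean of $g_m$ under $W_{x_m}$ is at least $1/\ell$. Proposition~\ref{prop:key}, applied to the family indexed by $\mathcal M$, gives the claim.
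\end{IEEEproof}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:main}
Fix $\beta\in(0,1/2)$ and $\epsilon\in(0,1)$. As $N\to\infty$, uniformly over $K\ge2$,
\[
\ln M_{01}=NC-\sqrt{VN\ln N}+O\Big(\sqrt{\frac{N}{\ln N}}\,\ln\ln N\Big).
\]
\end{theorem}
\begin{IEEEproof}
Achievability is Proposition~\ref{prop:ach}(a). For the converse we may assume $G\le\Gamma_N$. Let $g_m(y)$ be the probability that the decision rule of a level-1 node outputs $m$ on input $y$. Then $\E_mg_m(Y)\ge1-\epsilon\ge2/\ell$, and Proposition~\ref{prop:red} applies with $\Lambda=1$.
\end{IEEEproof}

\textit{Remark:} In contrast to \eqref{eq:hop}, the expansion has no term of order $\sqrt N$ that depends on $\epsilon$. Accepting error probability $0.99$ instead of $\delta_N$ gains only $o(\sqrt N)$ nats.

\textit{Remark:} The matrices in \cite{kvv} are designed one after another, starting at the leaves. For any design in which the rules depend on the distance from the leaves and not on $K$, a level-1 node of $T(K,N)$ is the FC of $T(K-1,N)$. The converse of Theorem~\ref{thm:main} then applies as soon as the FC succeeds at two consecutive heights.

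\subsection{Comparison with Unrestricted Schemes}
Without symmetry, each relay can ask for extra protection of the one bit that it has to forward.

\begin{proposition}\label{prop:free}
Uniformly over $K\ge2$,
\[
\ln M_{\rm free}=NC-\sqrt{VN}\,Q^{-1}(\epsilon)+O(\ln N).
\]
With error-free leaves, this is attained by a scheme with $q^k\le\epsilon$ for all $0\le k<K$.
\end{proposition}
\begin{IEEEproof}
The upper bound is \eqref{eq:hop}. It holds for average error probability \cite{ppv}, and hence also for randomized encoders and decoders.

For the lower bound, apply Lemma~\ref{lem:code} with $n=N-t$, $\delta=N^{-2}$ and $z=Q^{-1}(\epsilon)+\kappa_2/\sqrt N$. By \eqref{eq:bin}, the failure probability is at most $\epsilon$ if the constant $\kappa_2$ is large enough. Under $H_m$, assign target bits from the top down, giving the FC the target $0$. The first $n$ successors of any node have the bits of codeword $m$ as targets. Its last $t$ successors inherit its own target.

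Leaves send their targets, and intermediate nodes send the majority of their last $t$ received bits. By \eqref{eq:maj} and induction, each node sends its target except with probability at most $N^{-2}$. Every non-leaf node can therefore decode $m$ from its first $n$ received bits with error probability at most $\epsilon$.
\end{IEEEproof}

\section{Classification at the Fusion Center Alone}\label{sec:fc}
We now drop the requirement on $q^1$. Different level-1 nodes receive independent noisy copies of the same signal, so the FC can learn more than any one of them. This lowers the back-off, but only by a factor that is independent of $N$.

\subsection{Proposed Scheme}
We use superposition coding \cite{cover} on a short block of positions. The relays decode the coarse layer and forward the fine layer undecoded.

Fix $K$ and parameters $\alpha\in(0,1)$, $\gamma\in(0,1]$ and an integer $\nu\ge1$. In this subsection, constants may depend on these as well. Let $U$ be Bernoulli with mean $\alpha$. Given $U$, let $Z=(Z_1,\dots,Z_\nu)$ have i.i.d.\ Bernoulli entries with mean $\beta_K*(\gamma U)$. Put
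\[
\bar h=h\big(\beta_{K-1}*(\alpha\gamma)\big),\qquad L_*=H(Z|U)-\nu h(\beta)>0,\qquad S_*=I(U;Z)-\bar h+h(\beta).
\]

\begin{proposition}\label{prop:sup}
If $S_*>0$, then
\[
NC-\ln M_0\le\Big(\frac{L_*}{L_*+S_*}+o(1)\Big)\Gamma_N .
\]
\end{proposition}
\begin{IEEEproof}
We use error-free leaves. Fix $0<\eta<I(U;Z)$ and let $n=\lceil\Gamma_N/(L_*+S_*)\rceil$. A hypothesis is a pair $(w,u)$, where $u$ belongs to a codebook $\mathcal U\subseteq\{0,1\}^n$.

\emph{The scheme.} Levels $2,\dots,K$ have $N-n$ main positions and $n$ side positions, labeled $1,\dots,n$. Level $1$ has $N-\nu n$ main positions and $\nu n$ side positions, $\nu$ for each label. At each level, $w$ is represented injectively by a pair consisting of a main codeword and a side codeword. The main code at levels $2,\dots,K$ is the standard code. At level $1$ it comes from Lemma~\ref{lem:code} with $\delta=\delta_N$ and a constant $z$ such that $Q(z)<\epsilon$. The side codes are linear and are chosen below.

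A main leaf sends its code bit. A side leaf with label $i$ sends its code bit, complemented with probability $\gamma u_i$. Every other node decodes both blocks to estimate $w$. It then forms the \emph{residual}, which is the received side block minus the decoded side codeword. A main node sends its code bit for the estimate of $w$. A side node with label $i$ sends the modulo-2 sum of its code bit and bit $i$ of its residual. The FC decodes $w$, and then decodes $u$ from its residual.

\emph{The side codes.} Consider first an ideal system, in which every relay uses the true $w$ to form its residual and its code bit. After $k<K$ hops, the noise on the side block has independent bits with means $\beta_k*(\gamma u_i)$. At the FC it consists of $n$ independent groups, where group $i$ has the law of $Z$ given $U=u_i$.

Draw $\lceil e^{n(I(U;Z)-\eta)}\rceil$ words $u$ with i.i.d.\ Bernoulli($\alpha$) entries. On average over this choice, the noises just described are memoryless. Their entropy is at most $\bar h$ per bit below the FC, and $H(Z)$ per group at the FC. Define the side codes of lengths $n$ and $\nu n$ by $\lceil n(\bar h+\eta)/\ln2\rceil$ and $\lceil n(H(Z)+\eta)/\ln2\rceil$ uniformly random parity checks, respectively. Decode them by looking for the unique typical noise pattern with the observed syndrome.

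The standard random coding bounds \cite{gallager} now apply. The $K$ syndrome decoders, and the decoder for $u$ over the channel from $U$ to $Z$, have total expected error probability $e^{-\Omega(n)}$. This probability does not depend on $w$. Fix good codes and discard the worse half of the words $u$. The bound $e^{-\Omega(n)}$ then holds for every $(w,u)$.

\emph{The real system.} We show by induction from the leaves that every relay decodes both blocks correctly except with probability at most $\delta_N$. Suppose this holds below a given node. Its main successors send wrong bits with probability at most $\delta_N$. So its main decoder errs with probability at most $\delta_N/2$, or at most $Q(z)+o(1)$ if the node is the FC.

Run the real and ideal systems with the same link noise and the same leaf randomness. The bit sent by a side successor can differ between them only if one of the at most $K$ relays along which it was forwarded decodes incorrectly. Hence the mean of each received side bit is within $K\delta_N$ of its ideal value, which lies in $[\beta,1-\beta]$. These bits are independent, so the real law of the side block is at most $(1+K\delta_N/\beta)^{\nu n}=O(1)$ times the ideal law. The side decoders thus still err with probability $e^{-\Omega(n)}\le\delta_N/2$. This completes the induction and shows that $q^0\le\epsilon$.

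\emph{The number of hypotheses.} The logarithm of the number of values of $w$ can be taken to be at least
\[
NC-\max\big\{\Gamma_N+n(\bar h-h(\beta)),\ n(H(Z)-\nu h(\beta))\big\}-\eta n-O(\sqrt N).
\]
Adding $\ln|\mathcal U|\ge n(I(U;Z)-\eta)-O(1)$ gives
\[
NC-\ln M_0\le\max\{\Gamma_N-nS_*,\ nL_*\}+2\eta n+O(\sqrt N).
\]
By the choice of $n$, both terms in the maximum equal $\Gamma_NL_*/(L_*+S_*)+O(1)$. Since $\eta$ can be arbitrarily small, the claim follows.
\end{IEEEproof}

\subsection{Order Optimality}
A level-1 node may now be unable to classify. It can, however, evaluate the rules of all its siblings on its own input, and this yields a short list of candidates.

\begin{proposition}\label{prop:list}
Uniformly over $K\ge2$, $\ NC-\ln M_0\ge\dfrac{2C}{J}\,\Gamma_N-O(\sqrt N)$.
\end{proposition}
\begin{IEEEproof}
Since $\phi'(0)=J$, \eqref{eq:phi} gives $J\ge4C$. We may therefore assume $G\le\Gamma_N$ and use the setting of Proposition~\ref{prop:red}.

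Write $d(p\|q)$ for the divergence between Bernoulli laws. Direct calculation gives
\[
d(\beta*a\,\|\,\beta)=Ja-\phi(a),\qquad d(\beta*a\,\|\,1-\beta)=J(1-a)-\phi(a).
\]
By convexity in the second argument, for $b\in[0,1]$,
\[
d(\beta*a\,\|\,\beta*b)\le J\big(a(1-b)+(1-a)b\big)-\phi(a).
\]
Apply this with $a=a_{mj}$ and $b=F_j(Y)$, whose mean under $H_m$ is $a_{mj}$. For $m\in\mathcal M$, \eqref{eq:phi} and \eqref{eq:L} give
\[
\E_mD(W_{a_m}\|W_{F(Y)})\le\sum_j\big[2Ja_{mj}(1-a_{mj})-\phi(a_{mj})\big]\le S,\qquad S=\Big(\frac J{2C}-1\Big)L>0.
\]
Let $g_m(y)$ be the indicator of $D(W_{a_m}\|W_{F(y)})\le S/(1-2/\ell)$. Markov's inequality gives $\E_mg_m(Y)\ge2/\ell$. Lemma~\ref{lem:count} with $f=F(y)$ gives $\sum_mg_m(y)\le\Lambda$, where
\[
\ln\Lambda=\frac{S}{1-2/\ell}+\kappa_1\sqrt N=\Big(\frac J{2C}-1\Big)G+O(\sqrt N).
\]
Here we used $S=O(\sqrt{N\ell})$. Proposition~\ref{prop:red} now yields $\frac J{2C}G\ge\Gamma_N-O(\sqrt N)$.
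\end{IEEEproof}

\begin{theorem}\label{thm:fc}
Fix $\beta\in(0,1/2)$ and $\epsilon\in(0,1)$. Uniformly over $K\ge2$, $NC-\ln M_0=\Theta(\sqrt{N\ln N})$. For each fixed $K\ge2$ there is a constant $\rho_K(\beta)<1$ such that
\[
\frac{2C}{J}\le\liminf_{N\to\infty}\frac{NC-\ln M_0}{\sqrt{VN\ln N}}\le\limsup_{N\to\infty}\frac{NC-\ln M_0}{\sqrt{VN\ln N}}\le\rho_K(\beta).
\]
As $\beta\to0$ with $K$ fixed,
\[
\frac{2C}{J}=\frac{2\ln2+o(1)}{\ln(1/\beta)},\qquad \rho_K(\beta)\le\frac{8\ln2+o(1)}{\ln(1/\beta)}.
\]
\end{theorem}
\begin{IEEEproof}
The order and the lower bound follow from Proposition~\ref{prop:list}, Theorem~\ref{thm:main} and $M_0\ge M_{01}$.

Let $\rho_K(\beta)$ be the infimum of $L_*/(L_*+S_*)$ over all parameters with $S_*>0$. Proposition~\ref{prop:sup} gives the upper bound. For $\alpha=1/2$ and $\gamma=1$ we have $\bar h=\ln2$, and $I(U;Z)\to\ln2$ as $\nu\to\infty$. Hence $S_*\to h(\beta)>0$, which shows that $\rho_K(\beta)<1$.

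As $\beta\to0$, we have $C\to\ln2$ and $J\sim\lambda\sim\ln(1/\beta)$. Take $\alpha=\beta\lambda^2$, $\gamma=1/2$ and $\nu=2$. Then $\ln(1/\alpha)\sim\lambda$, and both $h(\beta)$ and $h(\beta_K)$ are $O(\beta\lambda)=o(\alpha)$. Thus $L_*\sim H(Z|U)\sim2\alpha\ln2$. Each of the three nonzero values of $Z$ has probability asymptotic to $\alpha/4$, so $I(U;Z)\sim H(Z)\sim\frac34\alpha\lambda$. Also $\bar h\sim\frac12\alpha\lambda$. Therefore $S_*\sim\frac14\alpha\lambda$ and $L_*/(L_*+S_*)\sim8\ln2/\lambda$.
\end{IEEEproof}

For the crossover probabilities $0.05$ and $0.1$ simulated in \cite{kvv}, the ratio $2C/J$ is about $0.37$ and $0.42$. On those links, for large $N$, every level-symmetric scheme pays more than a third of the back-off $\Gamma_N$ achieved by minimum Hamming distance fusion.

\section{Conclusion}\label{sec:con}
We have determined, up to $o(\sqrt N)$ in $\ln M$, how many classes a tree with binary symmetric links and one set of rules per level can distinguish at its top two levels. With accurate sensors and a suitable code matrix, the scheme of \cite{kvv} is optimal to this precision. The symmetry costs on the order of $\sqrt{N\ln N}$ nats compared with node-dependent rules, even if only the FC has to classify.

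Two questions remain open. One is the exact constant in Theorem~\ref{thm:fc}. The other is the least height at which weak sensors reach the limit of Theorem~\ref{thm:main}, since the height used in Proposition~\ref{prop:ach}(b) is finite but very large.

\end{document}
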